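# On the False Convergence of the Line Search Gauss–Newton Method for Overdetermined Nonlinear Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

Newton's method with a line search can converge to a singular point that is not stationary for the constraint violation. For $m>n\ge2$ smooth equations in $n$ variables, the singular points of a generic system have codimension at least two, and one might expect the Gauss–Newton iterates to miss them. We show that, with exact line searches on the Euclidean violation, false convergence from some starting point occurs on an open set of systems if and only if $m<2n$. On the open set we construct, a random starting point needs more than $k$ iterations to reach a fixed tolerance with probability at least a constant times $k^{-(m-n-1)}$. Thus the method fails with positive probability when $m=n+1$, and its expected iteration count is infinite when $m=n+2<2n$. For $m=n+1$, failure on open sets of systems and starting points also occurs with Armijo backtracking, for every reduction factor in $[\frac12,1)$.

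We also determine when, on an open set of systems, the singular points of one rank can attract a fixed proportion of arbitrarily small balls around one of them. With exact line searches this happens precisely when $m=n+1$. If the steps may be chosen adversarially subject to the strong Wolfe conditions, it happens precisely when $m\le\min\{n+2,2n-1\}$.

**Keywords** nonlinear equations, feasibility restoration, Gauss–Newton method, line search, global convergence, singular Jacobian.

## 1 Introduction

This paper is about line search methods for the feasibility problem

$$c_i(\mathbf x)=0,\quad i=1,2,\dots,m, \tag{1.1}$$

where $\mathbf c:\mathbb R^n\to\mathbb R^m$ is infinitely differentiable and $m>n\ge2$. The system may have no solution. A method is therefore asked to approach a stationary point of the constraint violation

$$h(\mathbf x)=\tfrac12\|\mathbf c(\mathbf x)\|^2 .$$

Convergence to any other point is called *false convergence*. It gives neither a feasible point nor evidence of local infeasibility.

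Chin [3] proposes a feasibility restoration algorithm for inequalities, and for equations written as pairs of inequalities, using the $\ell_1$ violation. He uses a trust region because the Jacobian is not assumed to have full rank, and a line search may then converge falsely. The evidence for this is the example of Powell [10] and its analysis by Byrd, Marazzi and Nocedal [2]. In that example the system is square, and the singular points form a hypersurface which blocks the iterates.

Other failures of line search methods are known. Wächter and Biegler [11] give one for interior point methods, and Mascarenhas [6] gives one for Newton's method in minimization. The closest to our setting is Mascarenhas [7], who constructs a particular least squares problem and starting point for which the Gauss–Newton method with exact line searches diverges. On the positive side, the standard convergence theory assumes that the Jacobian has full rank uniformly [9, Section 10.3].

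These results do not say whether the danger is real for overdetermined systems. Powell's example can be padded with redundant equations, but a small perturbation then destroys its singular hypersurface. The singular set of a generic system has codimension $m-n+1\ge2$, and so it separates nothing. We ask how many extra equations are needed before a line search becomes safe.

One is not enough. Consider the following system in $(y,p)\in\mathbb R^2$, with $a=1/\sqrt2$:

$$p+a=0,\qquad 1+(p/a)^3+\tfrac12y^2=0,\qquad yp=0. \tag{1.2}$$

It has one solution, and $h$ has bounded level sets and no other stationary point. Standard trust region methods [4] therefore solve it from every starting point. Its Jacobian is singular only at the origin. Near the origin, however, a Gauss–Newton step with exact line search replaces $y$ by about $-(y^2+p^2)/(2y)$. Up to sign this is Heron's square root iteration, which keeps $|y|$ close to $p$. Meanwhile $p$ decreases by an amount of order $p^2$, and never crosses zero. An open set of starting points converges to the origin, and this persists under small perturbations of the system.

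Our results are summarized below. "Yes" means that the behaviour occurs on a non-empty open set of systems, and "no" means that it is absent for generic systems. A *trap*, defined in Section 2, is a non-stationary point near which a fixed proportion of starting points is captured by singular points of the same rank.

| | $m=n+1$ | $m=n+2<2n$ | $n+3\le m<2n$ | $m\ge2n$ |
|---|---|---|---|---|
| False convergence from some point, exact search | yes | yes | yes | no |
| Trap, exact search | yes | no | no | no |
| Trap, backtracking by a factor in $[\frac12,1)$ | yes | not settled | no | no |
| Trap, some choice of Wolfe steps | yes | yes | no | no |

Throughout the range $n<m<2n$ the failure also affects random starting points. On the open set of Theorem 3, the probability of needing more than $k$ exact line search iterations is at least of order $k^{-(m-n-1)}$.

The last column follows directly from Whitney's immersion theorem and the standard theory. As far as we know, the other columns are new. The singularity that we use is Whitney's cross-cap [12]. The oscillation of the iterates resembles the zigzag of steepest descent studied by Akaike [1], and the proof of Theorem 3 is in the spirit of the stable manifold theory for degenerate fixed points [8]. From the literature we need only the facts of differential topology stated in Section 2.

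We write $J$ for the $m\times n$ Jacobian of $\mathbf c$, $J^+$ for its pseudo-inverse, and $\mathbf e_i$ for coordinate vectors. Norms are Euclidean. The notation $f\asymp g$ means that $f/g$ lies between two positive constants, and $C$ is a constant that may change from line to line. A superscript $+$ on a coordinate denotes its value after one iteration, and $\Delta$ denotes the change.

## 2 Algorithmic Description

A Gauss–Newton direction $\mathbf d$ at $\mathbf x$ minimizes $\|\mathbf c(\mathbf x)+J(\mathbf x)\mathbf d\|$. It is unique when $J(\mathbf x)$ has rank $n$, and otherwise any minimizer is allowed. If $P$ is the orthogonal projector onto the range of $J$, then

$$J\mathbf d=-P\mathbf c,\qquad D:=-\nabla h^T\mathbf d=\|J\mathbf d\|^2,\qquad \|\nabla h\|^2\le\|J\|^2D. \tag{2.1}$$

For a fixed $\sigma\in(0,1)$, the sufficient reduction condition is

$$h(\mathbf x+\alpha\mathbf d)\le h(\mathbf x)-\sigma\alpha D. \tag{2.2}$$

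We consider three rules for the step length.

**(E)** *Exact search.* Take the smallest $\alpha>0$ with $\nabla h(\mathbf x+\alpha\mathbf d)^T\mathbf d=0$.

**(B)** *Backtracking.* Take the largest $\alpha\in\{1,\beta,\beta^2,\dots\}$ satisfying (2.2), where $\beta\in(0,1)$.

**(W)** *Strong Wolfe conditions.* Take any $\alpha>0$ satisfying (2.2) and $|\nabla h(\mathbf x+\alpha\mathbf d)^T\mathbf d|\le\sigma'D$, where $\sigma<\frac12$ and $\sigma<\sigma'<1$.

**Line Search Gauss–Newton Algorithm**

Given $\mathbf x_0$ and one of the rules (E), (B), (W), set $k:=0$.

**Step 1** If $\nabla h(\mathbf x_k)=\mathbf 0$ then STOP.

**Step 2** Compute a Gauss–Newton direction $\mathbf d_k$.

**Step 3** Choose $\alpha_k$ by the given rule.

**Step 4** Set $\mathbf x_{k+1}=\mathbf x_k+\alpha_k\mathbf d_k$ and $k:=k+1$, and go to Step 1.

A *run* is any sequence that the algorithm can generate. Let $\mathbf z$ be non-stationary, and let $\mathcal B(\mathbf z,\rho)$ be the closed ball of radius $\rho$ about it. Define $\mathcal T(\mathbf z,\rho)$ to be the set of starting points of those infinite runs that remain in $\mathcal B(\mathbf z,\rho)$ and have an accumulation point at which $J$ has the same rank as at $\mathbf z$. We call $\mathbf z$ a *trap* if

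$$\limsup_{\rho\to0}\ \rho^{-n}\operatorname{vol}\mathcal T(\mathbf z,\rho)>0,$$

where vol is outer Lebesgue measure. When $J(\mathbf z)$ has rank $n-1$ and $\rho$ is small, the condition on the accumulation point holds automatically, by Lemma 1 below.

The space of systems carries the Whitney $C^\infty$ topology. A property is *generic* if it holds on a countable intersection of open dense sets. We use three facts from [5, Chapter II].

1. The space is a Baire space, so a generic property cannot fail on a non-empty open set.
2. (Whitney) If $m\ge2n$, the systems whose Jacobian has rank $n$ everywhere form an open dense set.
3. (Thom) Given a submanifold of a jet space, the jet extension of a generic system is transversal to it. Its preimage is then a submanifold of the same codimension, and is empty if that codimension exceeds $n$.

## 3 Global Convergence for Generic Systems

We begin with the usual estimate at points of full rank.

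**Lemma 1** *Let $J$ have rank $n$ on a compact set. There is $\gamma>0$ such that an iteration from any point $\mathbf x$ of this set reduces $h$ by at least $\gamma\|\nabla h(\mathbf x)\|^2$. Consequently, every accumulation point of a run at which $J$ has rank $n$ is stationary.*

**Proof** On this set $\mathbf d$ is bounded and $\|\mathbf d\|^2\le CD$. Hence there is $\hat\alpha\in(0,1]$ such that

$$\nabla h(\mathbf x+\alpha\mathbf d)^T\mathbf d\le-D(1-\alpha/\hat\alpha)\qquad(0\le\alpha\le\hat\alpha).$$

Under (E) the reduction is therefore at least $\hat\alpha D/2$. Under (B) we have $\alpha\ge\beta(1-\sigma)\hat\alpha$, and under (W) we have $\alpha\ge(1-\sigma')\hat\alpha$. The first claim follows from (2.1) and (2.2). The second follows because $h$ is non-increasing along a run and bounded below. *q.e.d*

**Theorem 1** *Let $m\ge2n$. For an open dense set of systems, and under each of the three rules, every accumulation point of every run is stationary. From all starting points in a bounded level set, a point with $\|\nabla h\|\le\varepsilon$ is reached within $C\varepsilon^{-2}$ iterations.*

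**Proof** Apply Lemma 1 to the systems given by Whitney's theorem. *q.e.d*

When $m<2n$, singular points cannot in general be removed by a perturbation. We study them under the following conditions.

**Standard Assumptions**

**(A1)** For each $\ell\ge1$, the set $\Sigma_\ell=\{\mathbf x:\dim\ker J(\mathbf x)=\ell\}$ is empty or is a submanifold of codimension $\ell(m-n+\ell)$.

**(A2)** At each $\mathbf z$, the linear map $M\mapsto\mathbf c''(\mathbf z)[M]:=\big(\operatorname{tr}(\nabla^2c_i(\mathbf z)M)\big)_{i=1}^m$ is injective on the symmetric matrices whose range lies in $\ker J(\mathbf z)$.

**Lemma 2** *The standard assumptions hold for generic systems.*

**Proof** The $m\times n$ matrices of rank $n-\ell$ form a submanifold of codimension $\ell(m-n+\ell)$, so Thom's theorem gives (A1). For (A2) we need only consider $\ell$ with $\ell(m-n+\ell)\le n$, and then $s=\ell(\ell+1)/2\le m$. The 2-jets for which the kernel has dimension $\ell$ and the map in (A2) has rank $j<s$ form a submanifold of codimension

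$$\ell(m-n+\ell)+(m-j)(s-j)\ge2s+(m-s+1)>n.$$

A generic system avoids these finitely many submanifolds. *q.e.d*

The next lemma shows that a run near a singular point can only travel in a few directions, however many iterations it takes.

**Lemma 3** *Let the standard assumptions hold and let $\mathbf z\in\Sigma_\ell$ be non-stationary. There is a subspace $\mathcal S$ such that, for small $\rho$, every run $\mathbf x_0,\dots,\mathbf x_l$ in $\mathcal B(\mathbf z,\rho)$ satisfies*

$$\operatorname{dist}(\mathbf x_l-\mathbf x_0,\mathcal S)\le C\rho^2,$$

*with $C$ independent of $l$ and of the run. The dimension of $\mathcal S$ is at most $\ell(\ell+3)/2$ under* (E), *and at most $\ell(\ell+3)/2+1$ under* (B) *or* (W).

**Proof** Let $J_*=J(\mathbf z)$, let $P_*$ be the projector onto its range, and let $\mathbf a=P_*\mathbf c(\mathbf z)$. Then $\nabla h(\mathbf z)=J_*^T\mathbf a$, so $\mathbf a\ne\mathbf 0$. Put $\mathbf s_k=\mathbf x_{k+1}-\mathbf x_k$, and let $\bar{\mathbf s}_k$ be its projection onto $\ker J_*$. With sums over $k<l$, define

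$$T=\sum\alpha_k,\qquad S=\sum\|\mathbf s_k\|^2,\qquad M=\tfrac12\sum\bar{\mathbf s}_k\bar{\mathbf s}_k^T .$$

By (2.1), $\|\mathbf s_k-\bar{\mathbf s}_k\|\le C\|J_*\mathbf s_k\|\le C(\alpha_k+\rho\|\mathbf s_k\|)$. Since $\|\mathbf s_k\|\le2\rho$, it follows that

$$\tfrac12\sum\mathbf s_k\mathbf s_k^T=M+O(\rho(T+S)). \tag{3.1}$$

Adding the Taylor expansions of $\mathbf c$ over all the steps gives

$$\mathbf c(\mathbf x_l)-\mathbf c(\mathbf x_0)=-\sum\alpha_kP_k\mathbf c(\mathbf x_k)+\mathbf c''(\mathbf z)[M]+O(\rho(T+S)). \tag{3.2}$$

The left side is $O(\rho)$. So (A2) gives $\|M\|\le C(\rho+T+\rho S)$, and the trace of (3.1) then gives $S\le C(\rho+T)$ for small $\rho$.

By (2.1), $D_k$ is bounded away from zero in the ball. Under (B) or (W), step $k$ reduces $h$ by at least $\sigma\alpha_kD_k$. Under (E), the trapezoidal rule shows that the reduction is $\frac12\alpha_kD_k+O(\|\mathbf s_k\|^3)$. The total reduction is $O(\rho)$, so in every case $T\le C\rho(1+S)$. Together with the bound on $S$, this yields

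$$T+S=O(\rho).$$

The normal equations state that $J(\mathbf x_k)^T(I-P_k)\mathbf c(\mathbf x_k)=\mathbf 0$. Hence $P_*(I-P_k)\mathbf c(\mathbf x_k)=O(\rho)$, and so $P_*P_k\mathbf c(\mathbf x_k)=\mathbf a+O(\rho)$. Applying $P_*$ to (3.2) we obtain

$$J_*(\mathbf x_l-\mathbf x_0)=-T\mathbf a+P_*\mathbf c''(\mathbf z)[M]+O(\rho^2). \tag{3.3}$$

The pair $(T,M)$ lies in a space of dimension $1+\ell(\ell+1)/2$, and $\ker J_*$ has dimension $\ell$. This proves the lemma for (B) and (W).

Under (E) we have $\nabla h(\mathbf x_{k+1})^T\mathbf s_k=0$. Expanding $h$ about $\mathbf x_{k+1}$ and using (3.1),

$$h(\mathbf x_0)-h(\mathbf x_l)=\operatorname{tr}(\nabla^2h(\mathbf z)M)+O(\rho^2).$$

Expanding instead about $\mathbf z$ and using (3.3),

$$h(\mathbf x_0)-h(\mathbf x_l)=T\|\mathbf a\|^2-\mathbf a^T\mathbf c''(\mathbf z)[M]+O(\rho^2).$$

Thus $T$ is a fixed linear function of $M$, up to $O(\rho^2)$. Substituting this into (3.3) removes one dimension. *q.e.d*

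**Theorem 2** *Let the standard assumptions hold. Suppose that $m\ge n+2$ and the rule is* (E), *or that $m\ge n+3$ and the rule is* (B) *or* (W). *Then $\operatorname{vol}\mathcal T(\mathbf z,\rho)=O(\rho^{n+1})$ at every non-stationary point $\mathbf z$. In particular there are no traps.*

**Proof** If $J(\mathbf z)$ has rank $n$, then $\mathcal T(\mathbf z,\rho)$ is empty for small $\rho$, by Lemma 1. Otherwise let $\mathbf z\in\Sigma_\ell$, and let $\mathcal L$ be the tangent space of $\Sigma_\ell$ at $\mathbf z$.

A point $\mathbf x_0\in\mathcal T(\mathbf z,\rho)$ starts a run in the ball with an accumulation point $\mathbf x^\infty\in\Sigma_\ell$, and $\mathbf x^\infty-\mathbf z$ is within $O(\rho^2)$ of $\mathcal L$. By Lemma 3, $\mathbf x_0-\mathbf z$ is within $O(\rho^2)$ of $\mathcal L+\mathcal S$. This subspace is proper in both cases, by (A1) and the inequalities

$$\tfrac12\ell(\ell+3)<\ell(\ell+2),\qquad\tfrac12\ell(\ell+3)+1<\ell(\ell+3)\qquad(\ell\ge1).$$

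So $\mathcal T(\mathbf z,\rho)$ lies in a slab of width $O(\rho^2)$ inside the ball. *q.e.d*

## 4 False Convergence

We now show that the dimension bound of Theorem 1 is sharp for (E) and (W), and that the same is true of Theorem 2. Let $r=m-n$ satisfy $1\le r\le n-1$, and write $\mathbf x=(y,\mathbf p)\in\mathbb R\times\mathbb R^{n-1}$. The model system is

$$\mathbf c^0(y,\mathbf p)=\Big(\mathbf p+a\mathbf e_1+\tfrac12y^2\mathbf w,\ \ 1+(p_1/a)^3+\tfrac12y^2,\ \ yp_1+\tfrac12\chi y^2,\ \ yp_2,\ \dots,\ yp_r\Big). \tag{4.1}$$

We use two choices of the parameters.

- *Model I:* $a=1/\sqrt2$, $\mathbf w=\mathbf 0$ and $\chi=0$. For $n=2$ this is (1.2).
- *Model II:* $r=1$, $\chi=1$, $a>0$ and $\mathbf w=w_1\mathbf e_1$ with $-1/a<w_1<0$.

In both models $\|\mathbf c^0(\mathbf x)\|\to\infty$ as $\|\mathbf x\|\to\infty$. Indeed, a bound on $\mathbf c^0$ bounds $p_1$ from below. The component $c^0_n$ then bounds $y$, and this bounds $\mathbf p$.

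In Model I the solution $(0,-a\mathbf e_1)$ is the only stationary point. To see this, note that stationarity forces $p_j=0$ for $j\ge2$, together with

$$y(c_n^0+p_1^2)=0,\qquad(p_1+a)+3p_1^2c_n^0/a^3+p_1y^2=0.$$

If $y=0$, then $c^0_n$ has the sign of $p_1+a$, so $p_1=-a$. If $y\neq0$, then $c^0_n\le0$, so $p_1<-a$ and the second equation cannot hold.

We call a smooth system $\mathbf c$ *close* to $\mathbf c^0$ if, for a sufficiently small $\delta>0$, we have $\sup\|\mathbf c-\mathbf c^0\|<\delta$ on $\mathbb R^n$, and the first and second derivatives differ by less than $\delta$ on the closed unit ball. These systems form an open set.

The symbol $\approx$ denotes an error that can be made as small as desired by choosing first $\delta$ and then a neighbourhood of the point $\mathbf z$ of Lemma 4. This neighbourhood, and the constants in $O(\cdot)$ terms, may depend on $\mathbf c$. Primes on the maps below denote derivatives with respect to $\mathbf x$.

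**Lemma 4** *Let $\mathbf c$ be close to either model. There is a point $\mathbf z\approx\mathbf 0$ with $\nabla h(\mathbf z)\approx(0,a\mathbf e_1)$, and there are smooth coordinates $(Y,\boldsymbol\xi,\mathbf u)\in\mathbb R\times\mathbb R^r\times\mathbb R^{n-1-r}$ centred at $\mathbf z$, with the following properties.*

(a) *$J$ has rank $n-1$ where $(Y,\boldsymbol\xi)=\mathbf 0$, and rank $n$ elsewhere.*

(b) *There are smooth vector fields $\mathbf v,\mathbf g$, smooth functions $A,b$, and a smooth map $\boldsymbol\zeta$ into $\mathbb R^{r+1}$ vanishing exactly on the singular set, such that*

$$\mathbf d=-\mathbf g-\frac{bY}{\|\boldsymbol\zeta\|^2}\mathbf v\quad(\boldsymbol\zeta\ne\mathbf 0),\qquad\nabla h^T\mathbf v=bY,\qquad\nabla h^T\mathbf g=A. \tag{4.2}$$

(c) *The map $W=(\boldsymbol\xi,\mathbf u)$ satisfies $W'\mathbf v=\mathbf 0$ identically.*

(d) *With $L=Y'\mathbf v$, $B=\mathbf v^T\nabla^2h\,\mathbf v$, $G=W'\mathbf g$ and $H=W''[\mathbf v,\mathbf v]$, we have*

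$$\mathbf v\approx(1,\mathbf 0),\quad b\approx L\approx1,\quad A\approx a^2,\quad B\approx1+aw_1,\quad G\approx a\mathbf e_1,\quad H\approx\mathbf w.$$

*The derivative of $\boldsymbol\zeta$ with respect to $(Y,\boldsymbol\xi)$ is approximately that of $(Y,\xi_1+\chi Y,\xi_2,\dots,\xi_r)$.*

**Proof** Write $J=[J_y\ J_p]$. Near the origin $J_p$ has rank $n-1$. Let $\Pi$ be the projector onto the orthogonal complement of its range. Apply the Gram–Schmidt process to $\Pi\mathbf c,\Pi\mathbf e_{n+1},\dots,\Pi\mathbf e_m$, and let $E$ have the resulting $r+1$ columns. Define

$$\boldsymbol\zeta=(\zeta_0,\dots,\zeta_r)=E^TJ_y,\qquad Y=\zeta_0,\qquad b=\|\Pi\mathbf c\|,\qquad A=\|\mathbf c-\Pi\mathbf c\|^2,$$

$$\mathbf v=(1,-J_p^+J_y),\qquad\mathbf g=(0,J_p^+\mathbf c).$$

Then $J\mathbf v=E\boldsymbol\zeta$ and $J\mathbf g=\mathbf c-\Pi\mathbf c$. The range of $J$ is the orthogonal sum of the range of $J_p$ and the span of $E\boldsymbol\zeta$. This proves (4.2) and shows that $J$ is singular exactly where $\boldsymbol\zeta=\mathbf 0$.

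For the system (4.1), with any $\mathbf w$, we have

$$\boldsymbol\zeta=(y,\ p_1+\chi y,\ p_2,\dots,p_r)+O(\|\mathbf x\|^2),\qquad\mathbf v=(1,-y\mathbf w)+O(\|\mathbf x\|^2).$$

By the inverse function theorem, for $\mathbf c$ close to the model, the map $(\boldsymbol\zeta,p_{r+1},\dots,p_{n-1})$ has a zero $\mathbf z\approx\mathbf 0$. Moreover, $\mathbf v$ is transversal to the hypersurface $Y=0$ there. Let $W$ equal $(\zeta_1,\dots,\zeta_r,p_{r+1},\dots,p_{n-1})$ on that hypersurface and be constant along the integral curves of $\mathbf v$. This gives (a) and (c).

Differentiating (c) along $\mathbf v$ gives $H=-W'\mathbf v'\mathbf v$. Hence the values at $\mathbf z$ of all the quantities in (d) depend continuously on $\mathbf c$ and its first two derivatives. For (4.1), the derivative of $(Y,W)$ at $\mathbf z=\mathbf 0$ is the identity, and the relations in (d) hold there with equality. *q.e.d*

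We next describe one iteration near the singular set. Put

$$\varrho=\|(Y,\boldsymbol\xi)\|,\qquad\alpha_*=\frac{D\|\boldsymbol\zeta\|^4}{Bb^2Y^2},\qquad\omega=\frac{\alpha}{\alpha_*},\qquad\tau=-\frac{\alpha bY}{\|\boldsymbol\zeta\|^2}.$$

By (4.2), $D=A+b^2Y^2/\|\boldsymbol\zeta\|^2$, and the step is $\mathbf s=\alpha\mathbf d=\tau\mathbf v-\alpha\mathbf g$.

**Lemma 5** *Fix $\kappa>0$, and let $\mathbf x$ be near $\mathbf z$ with $|Y|\ge\kappa\varrho>0$. For $0<\omega\le3$,*

$$\nabla h(\mathbf x+\mathbf s)^T\mathbf d=-D(1-\omega+O(\varrho)),\qquad\Delta h=-\alpha D(1-\tfrac12\omega+O(\varrho)), \tag{4.3}$$

*and, with $R=\nabla h(\mathbf x+\mathbf s)^T\mathbf s$,*

$$\begin{aligned}\Delta Y&=L\tau+O(\varrho^2),&\Delta W&=-\alpha G+\tfrac12\tau^2H+O(\varrho^3),\\ \Delta h&=bY\tau-A\alpha+\tfrac12B\tau^2+O(\varrho^3),&R&=bY\tau-A\alpha+B\tau^2+O(\varrho^3).\end{aligned} \tag{4.4}$$

*The coefficients in* (4.4) *may be evaluated at the singular point $(0,\mathbf 0,\mathbf u)$. Rule* (E) *gives $\omega=1+O(\varrho)$, and this step minimizes $h$ on the whole line. The positive steps satisfying* (2.2) *form an interval $0<\omega\le2(1-\sigma)+O(\varrho)$.*

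**Proof** We have $\|\boldsymbol\zeta\|\asymp|Y|\asymp\varrho$ and $D\asymp1$. So $\alpha_*\asymp\varrho^2$ and $\tau=O(\varrho)$. On the segment $0\le\omega\le3$,

$$\mathbf d^T\nabla^2h\,\mathbf d=\frac{b^2Y^2}{\|\boldsymbol\zeta\|^4}(B+O(\varrho))=\frac D{\alpha_*}(1+O(\varrho)).$$

Integrating once and twice gives (4.3). Taylor's theorem, with (4.2) and $W'\mathbf v=\mathbf 0$, gives (4.4).

It remains to exclude long steps. The violation $h^0$ of the model tends to infinity with $\|\mathbf x\|$, and

$$h^0(y,\mathbf 0)-h^0(\mathbf 0)\ge\tfrac12(1+aw_1)y^2,\qquad\partial_y^2h^0(\mathbf 0)=1+aw_1>0.$$

The search line passes through $\mathbf x\approx\mathbf 0$, with unit direction $\approx\pm(1,\mathbf 0)$. So there is $\delta_0>0$, depending only on the model, such that $h$ is strictly convex on the part of the line within $\delta_0$ of $\mathbf x$ and exceeds $h(\mathbf x)$ on the rest. The last two claims now follow from (4.3). *q.e.d*

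When $r\ge2$, exact line searches nearly conserve $r-1$ quantities.

**Lemma 6** *Let $\mathbf c$ be close to Model I and let $r\ge2$. There are smooth $\mathbb R^{r-1}$-valued functions $\boldsymbol\gamma_1,\boldsymbol\gamma_2,\boldsymbol\gamma_3\approx\mathbf 0$ of $\mathbf u$ such that*

$$\mathbf q=(\xi_2,\dots,\xi_r)-\boldsymbol\gamma_1\xi_1-\boldsymbol\gamma_2Y^2$$

*satisfies $\Delta\mathbf q=\boldsymbol\gamma_3R+O(\varrho^3)$ under the conditions of Lemma 5.*

**Proof** Use the last formula of (4.4) to eliminate $Y\tau$. Up to $O(\varrho^3)$, we get

$$\Delta\xi_1=-G_1\alpha+\tfrac12H_1\tau^2,\qquad\Delta(Y^2)-\frac{2L}bR=\frac{2LA}b\alpha+\Big(L^2-\frac{2LB}b\Big)\tau^2.$$

The coefficients depend only on $\mathbf u$, and the right sides are approximately $-a\alpha$ and $2a^2\alpha-\tau^2$. We can therefore solve for $\alpha$ and $\tau^2$. Substitution into the formula for $\Delta W$ gives

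$$\Delta(\xi_2,\dots,\xi_r)=\boldsymbol\gamma_1\Delta\xi_1+\boldsymbol\gamma_2\Delta(Y^2)+\boldsymbol\gamma_3R+O(\varrho^3).$$

Here $\boldsymbol\gamma_i\approx\mathbf 0$, because $G_j\approx H_j\approx0$ for $j\ge2$. Since $\Delta\mathbf u=O(\varrho^2)$, the changes in $\boldsymbol\gamma_1$ and $\boldsymbol\gamma_2$ contribute $O(\varrho^3)$ to $\Delta\mathbf q$. *q.e.d*

From now on we use the coordinates $(Y,t,\mathbf q,\mathbf u)$ and the ratios $\eta,\boldsymbol\theta$ given by

$$t=\xi_1+\frac{Y^2}{2a},\qquad\eta=\frac Yt,\qquad\boldsymbol\theta=\frac{\mathbf q}t .$$

If $r=1$, then $\mathbf q$ and $\boldsymbol\theta$ are absent. For a compact set $\mathcal H\subset\mathbb R\setminus\{0\}$, fixed before $\delta$, the *cone* is the set of points near $\mathbf z$ with $t>0$, $\eta\in\mathcal H$ and $\|\boldsymbol\theta\|\le\frac12$. In the cone $\varrho\asymp t$ and $J$ has rank $n$. Lemmas 4 and 5 give

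$$\frac{\|\boldsymbol\zeta\|^2}{t^2}\approx N:=\eta^2+(1+\chi\eta)^2+\|\boldsymbol\theta\|^2, \tag{4.5}$$

$$\eta^+\approx\eta(1-\lambda),\qquad\lambda:=\frac\alpha{\|\boldsymbol\zeta\|^2}\approx\frac\omega{1+aw_1}\Big(1+\frac{a^2N}{\eta^2}\Big). \tag{4.6}$$

**Lemma 7** *Suppose that the steps from points of the cone have $\omega$ in a compact subinterval of $(0,2)$, fixed before $\delta$. Then*

$$C^{-1}\le\frac1{t^+}-\frac1t\le C,\qquad\|\Delta\mathbf u\|\le Ct^2. \tag{4.7}$$

*Suppose also that $t_0$ and $\|\mathbf u_0\|$ are small, and that a run cannot leave the cone by violating the conditions on $\eta$ or $\boldsymbol\theta$. Then it converges to a non-stationary point where $J$ has rank $n-1$. If this holds for all $(\eta_0,\boldsymbol\theta_0)$ in a fixed non-empty open set, then $\mathbf z$ is a trap.*

**Proof** By (4.4) and Lemma 4(d),

$$\frac{\Delta t}{t^2}\approx\frac{Y\tau-a^2\alpha+\frac12(1+aw_1)\tau^2}{at^2}\approx\frac{\Delta h}{at^2}.$$

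By (4.3), the last ratio lies between two negative constants that depend only on the model, $\mathcal H$ and the interval for $\omega$. This proves the first part of (4.7), and the second is contained in (4.4).

While the run stays in the cone, it follows that

$$t_k\asymp1/\nu_k,\qquad\nu_k:=k+1/t_0, \tag{4.8}$$

and that $\sum\|\Delta\mathbf u_k\|\le Ct_0$. So the run remains within $C(t_0+\|\mathbf u_0\|)$ of $\mathbf z$. Also $t_k\to0$ and $\mathbf u_k$ converges. The limit is singular by Lemma 4(a), and it is non-stationary because it is near $\mathbf z$.

For the last claim, the starting points with $t_0+\|\mathbf u_0\|\le\rho/C$ and $(\eta_0,\boldsymbol\theta_0)$ in the given open set belong to $\mathcal T(\mathbf z,\rho)$. They have volume $\asymp\rho^n$. *q.e.d*

We can now prove the main result.

**Theorem 3** *Let $n<m<2n$, let $\mathbf c$ be close to Model I, and use rule* (E).

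(a) *There are runs along which $J$ has rank $n$, and which converge to a point where $J$ has rank $n-1$ and $\|\nabla h\|>\frac12$.*

(b) *There is $\gamma>0$, depending on $\mathbf c$, such that for every $k\ge1$ the starting points in the unit ball for which $\|\nabla h(\mathbf x_j)\|>\frac12$ for all $j\le k$ include a set of volume at least*

$$\gamma\,k^{-(m-n-1)}.$$

(c) *If $m=n+1$, then* (a) *holds for an open set of starting points, and $\mathbf z$ is a trap.*

**Proof** Take $\mathcal H=\{\eta:0.9\le|\eta|\le1.5\}$. Since $a>\frac12$, we have $\|\nabla h\|>\frac12$ near $\mathbf z$.

*The iteration is smooth up to $t=0$.* Regard $\mathbf x$ as a smooth function of $(t,\eta,\boldsymbol\theta,\mathbf u)$, defined also at $t=0$. As $\boldsymbol\zeta$ vanishes there, $\boldsymbol\zeta/t$ is smooth, and it is non-zero by (4.5). Hence $D$, $t\mathbf d$ and $\alpha_*/t^2$ are smooth, and $\mathbf s$ is smooth in these variables and $\omega$.

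The function $\nabla h(\mathbf x+\mathbf s)^T(t\mathbf d)$ vanishes at $t=0$, by (4.2). So $\nabla h(\mathbf x+\mathbf s)^T\mathbf d$ is smooth, and by (4.3) it equals $-D(1-\omega)$ at $t=0$. The implicit function theorem shows that the value of $\omega$ chosen by (E) is smooth.

For this value $R=0$, and Lemma 6 gives $\Delta\mathbf q=O(t^3)$. Dividing each increment by the power of $t$ that bounds it, we obtain

$$\frac1{t^+}=\frac1t+f_1,\qquad\eta^+=f_2,\qquad\mathbf q^+=\mathbf q+t^3f_3,\qquad\mathbf u^+=\mathbf u+t^2f_4. \tag{4.9}$$

The $f_i$ are smooth functions of $(t,\eta,\boldsymbol\theta,\mathbf u)$ up to $t=0$, and $f_1\asymp1$ by (4.7).

*The ratio $\eta$ is stable.* At $t=0$,

$$f_2=\eta-\frac{L}{Bb}\cdot\frac{A\|\boldsymbol\zeta/t\|^2+b^2\eta^2}{\eta},$$

where $\|\boldsymbol\zeta/t\|^2$ is a quadratic polynomial in $(\eta,\boldsymbol\theta)$ whose coefficients approximate those of $N$. So $f_2$ and $\partial f_2/\partial\eta$ are approximated by the function

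$$-\frac12\Big(\eta+\frac{1+\|\boldsymbol\theta\|^2}\eta\Big)$$

and its derivative. On the cone this function has modulus in $[1,1.17]$, and its derivative in $\eta$ has modulus at most $0.28$. Therefore $f_2\in\mathcal H$, its sign is opposite to that of $\eta$, and $|\partial f_2/\partial\eta|\le\frac12$.

If $r=1$, Lemma 7 now proves all three statements. Assume from here on that $r\ge2$.

*A run that never leaves the cone.* Extend (4.9) to all $\mathbf q\in\mathbb R^{r-1}$ by letting $\boldsymbol\theta$ be the projection of $\mathbf q/t$ onto the ball of radius $\frac12$. Fix $\eta_0\in\mathcal H$ and small $t_0,\mathbf u_0$. For every $\mathbf q_0$ the extended orbit is defined for all $k$ and satisfies (4.8).

It follows that $\mathbf q_k$ converges to a limit $\mathbf q_\infty$, with $\|\mathbf q_k-\mathbf q_\infty\|\le C\nu_k^{-2}$ uniformly in $\mathbf q_0$. So the map $\mathbf q_0\mapsto\mathbf q_0-\mathbf q_\infty$ is continuous and bounded. By Brouwer's theorem it has a fixed point $\mathbf q_0^*$. The corresponding orbit, which we mark with stars, has $\mathbf q^*_\infty=\mathbf 0$, and hence

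$$\|\mathbf q_k^*\|\le C\nu_k^{-2}. \tag{4.10}$$

For small $t_0$ this gives $\|\mathbf q_k^*\|\le t_k^*/2$ for all $k$. The orbit is therefore a true run in the cone, and Lemma 7 proves (a).

*Nearby runs.* Take another extended orbit with the same $t_0,\eta_0,\mathbf u_0$, and put $e=\|\mathbf q_0-\mathbf q_0^*\|$. We claim that there are constants $K_1,K_2$ such that, for small $t_0$ and all $k$,

$$|\eta_k-\eta_k^*|\le K_1e\nu_k,\quad\Big|\frac1{t_k}-\frac1{t_k^*}\Big|\le K_2e\nu_k^2,\quad\|\mathbf u_k-\mathbf u_k^*\|\le e\nu_k,\quad\|\mathbf q_k-\mathbf q_k^*\|\le2e. \tag{4.11}$$

This is clear for $k=0$. Suppose that it holds up to index $k$, and require $K_2t_0\le1$, so that $K_2\le\nu_k$. By (4.8), $|t_k-t_k^*|\le CK_2e$. By (4.10),

$$\|\boldsymbol\theta_k-\boldsymbol\theta_k^*\|\le\frac{\|\mathbf q_k-\mathbf q_k^*\|}{t_k}+\|\mathbf q_k^*\|\,\Big|\frac1{t_k}-\frac1{t_k^*}\Big|\le Ce\nu_k+CK_2e .$$

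So the arguments $t,\boldsymbol\theta,\mathbf u$ of the two orbits differ by at most $Ce\nu_k$, with $C$ independent of $K_1$ and $K_2$. The numbers $\eta_k$ and $\eta_k^*$ have the same sign. Thus

$$|\eta_{k+1}-\eta_{k+1}^*|\le(\tfrac12K_1+C)e\nu_k,$$

and the choice $K_1=2C$ gives the first inequality at $k+1$.

With $K_1$ fixed, the values of each $f_i$ on the two orbits differ by at most $C_1e\nu_k$, where $C_1$ does not depend on $K_2$. The choice $K_2=C_1$ gives the second inequality, because $\nu_k^2+\nu_k\le\nu_{k+1}^2$.

Finally, the values of $t^2f_4$ differ by at most $C_2e/\nu_k$, and those of $t^3f_3$ by at most $C_2e/\nu_k^2$. Since $\sum_j\nu_j^{-2}\le2t_0$, the last two inequalities hold at $k+1$ when $2C_2t_0\le1$. This proves (4.11).

By (4.8), (4.10) and (4.11),

$$\|\mathbf q_j\|/t_j\le C(e\nu_k+t_0)\qquad(j\le k).$$

Let $Ct_0\le\frac14$. Whenever $e\le1/(4C\nu_k)$, the points $\mathbf x_0,\dots,\mathbf x_k$ are true iterates in the cone. These values of $\mathbf q_0$ fill a ball in $\mathbb R^{r-1}$ of volume $\asymp\nu_k^{-(r-1)}$.

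Now let $t_0$ range over a fixed small compact interval of positive numbers, $\eta_0$ over $\mathcal H$, and $\mathbf u_0$ over a small closed ball. All the constants are uniform in these variables. The starting points with $\|\mathbf q_j\|\le t_j/2$ for $j\le k$ form a compact set, and Fubini's theorem proves (b). *q.e.d*

**Remark** Let $\mathbf x_0$ be uniformly distributed in the unit ball, and count the iterations needed to reach $\|\nabla h\|\le\frac12$. If $m=n+1$, the count is infinite with positive probability. If $n+2\le m<2n$, its moment of order $m-n-1$ is infinite. In particular its mean is infinite for $m=n+2<2n$.

With backtracking, the difficulty is that a shortened step might land almost on the hypersurface $Y=0$. The following step would then be long enough to escape. Model II is designed to prevent this.

**Theorem 4** *Let $m=n+1$, $\sigma\in(0,1)$ and $\beta\in[\frac12,1)$. For suitable $a$ and $w_1$, every system close to Model II has a trap under rule* (B). *It also has an open set of starting points whose runs converge to singular non-stationary points.*

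**Proof** Here $N=N(\eta)=\eta^2+(1+\eta)^2$, and $\frac12\le N\le5$ for $|\eta|\le1$. Choose $\bar\eta\in(0,\frac12)$ so that

$$1<N(\bar\eta)/N(-\bar\eta)<1/\beta. \tag{4.12}$$

For a small $\varepsilon\in(0,1/900)$, set

$$a=\varepsilon^2,\qquad1+aw_1=\frac{2(1-\sigma)}{2+\varepsilon},\qquad\mathcal H=\{\eta:\tfrac12a\sqrt\varepsilon\le|\eta|\le\bar\eta\}.$$

By Lemma 5, rule (B) gives $\omega\in[2\beta(1-\sigma),2(1-\sigma)]$, up to $O(t)$. Since $\beta\ge\frac12$, formula (4.6) shows that, up to arbitrarily small errors,

$$\tfrac12\Omega\le\lambda\le\Omega,\qquad\Omega=(2+\varepsilon)(1+a^2N/\eta^2).$$

For $\eta\in\mathcal H$ we have

$$(\tfrac12\Omega-1)|\eta|\ge\frac{\varepsilon|\eta|}2+\frac{a^2}{2|\eta|}\ge a\sqrt\varepsilon,\qquad(\Omega-1)|\eta|\le|\eta|+\varepsilon+30\varepsilon^{3/2}\le|\eta|+2\varepsilon.$$

So each step from the cone reverses the sign of $\eta$ and satisfies

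$$\tfrac12a\sqrt\varepsilon\le|\eta^+|\le|\eta|+3\varepsilon. \tag{4.13}$$

Start with $\bar\eta/4<|\eta_0|<\bar\eta/2$, and suppose that $l$ is the first index with $|\eta_l|>\bar\eta$. For small $\varepsilon$, (4.13) shows that $l\ge2$ and that $|\eta_{l-2}|$, $|\eta_{l-1}|$ and $|\eta_l|$ are all within $6\varepsilon$ of $\bar\eta$. By (4.6), both $\lambda_{l-2}$ and $\lambda_{l-1}$ are then $2+O(\varepsilon)$, with a constant depending only on $\bar\eta$.

Now $\alpha/t^2\approx\lambda N(\eta)$ and $t_{l-1}/t_{l-2}\approx1$, while $\eta_{l-2}$ and $\eta_{l-1}$ have opposite signs. Therefore

$$\alpha_{l-2}/\alpha_{l-1}=\big(N(\bar\eta)/N(-\bar\eta)\big)^{\pm1}+O(\varepsilon).$$

The left side is an integer power of $\beta$. For small $\varepsilon$ this contradicts (4.12). Hence $\eta_k$ never leaves $\mathcal H$, and Lemma 7 completes the proof. *q.e.d*

By (4.3), the steps taken in the cone in Theorem 3 satisfy (W). So that theorem also applies to some choice of Wolfe steps. The freedom left by (W) permits traps in one more dimension.

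**Theorem 5** *If $m=n+2<2n$, a non-empty open set of systems has a trap under rule* (W).

**Proof** Here $r=2$, so $q$ and $\gamma_3$ are scalars. Consider the systems close to Model I with $\gamma_3\ne0$ at $\mathbf z$. They form an open set, by the continuity noted in the proof of Lemma 4.

To see that this set is non-empty, add $\frac12w_2y^2$ to $c_2^0$, with $w_2\ne0$ small, and cut this term off smoothly away from the origin. At $\mathbf z=\mathbf 0$ the formulas of Lemmas 5 and 6 become, up to $O(\varrho^3)$,

$$\Delta\xi_2=\tfrac12w_2\tau^2,\qquad\tau^2=2R-2a\Delta\xi_1-\Delta(Y^2).$$

Thus $\gamma_3=w_2$.

Fix a system in this set, and take $\mathcal H$ as in Theorem 3. For small $\varepsilon>0$, both choices $\omega=1\pm\varepsilon$ satisfy (W), by (4.3). Both keep $\eta$ in $\mathcal H$, by (4.6) and the bounds in the proof of Theorem 3. They give

$$R=\alpha D(\pm\varepsilon+O(t)).$$

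By Lemma 6, we can choose the sign so that $q\,\Delta q\le0$ and $\kappa_1t^2\le|\Delta q|\le Ct^2$, for some $\kappa_1>0$. Then

$$|q^+|\le\max\{|q|-\kappa_1t^2,\ Ct^2\},\qquad t^+\ge t-Ct^2 .$$

Put $\bar\theta=\min\{\frac12,\kappa_1/C\}$. For small $t$, the inequality $|q|\le\bar\theta t$ implies $|q^+|\le\bar\theta t^+$. Lemma 7 now shows that $\mathbf z$ is a trap. *q.e.d*

## 5 Conclusion

Adding equations to a square system does not by itself make a line search safe. With exact searches, false convergence survives small perturbations until there are twice as many equations as variables. At that stage a generic system has no singular points at all. Below that threshold, the iteration count for a fixed tolerance can have a polynomial tail, even when the system has one solution and the violation has no other stationary point. With one extra equation, both exact searches and ordinary step halving can fail from an open set of starting points. This supports the use of a trust region in a restoration phase, as in [3], when the constraints are overdetermined.

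Several questions remain open. Theorem 2 bounds the local proportion of captured starting points, but it does not prove that the whole set of failing starting points has measure zero. For backtracking we have not settled the existence of traps when $m=n+2$, or when $m=n+1$ and $\beta<\frac12$. The steps in Theorem 5 are chosen adversarially, and we do not claim that a particular Wolfe line search code would select them. Finally, all our results concern the Euclidean violation, and the corresponding thresholds for the $\ell_1$ violation have yet to be determined.
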